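# A SHORT PROOF OF OPTIMALITY FOR COST-BIASED BAYESIAN CONTROL OF STABLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the theorem of Borkar and Mundra that their cost-biased Bayesian control of a countable Markov chain is almost surely optimal for the time-averaged cost. The proof works under their irreducibility, Lipschitz and Lyapunov hypotheses and rests on one exponential supermartingale. For every continuous nonnegative cost, all limit points of the empirical measures have the optimal cost. The time averages converge to the optimum if the cost is bounded, or grows at most like a small exponential of the Lyapunov function. An example shows that this last assertion is false without some growth restriction.

*Mathematics Subject Classification*: 93E20, 62F15.
*Key words and phrases*: adaptive control, cost bias, Bayes estimates, time-averaged cost, exponential supermartingale.

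**I. Introduction.** A self-tuning controller estimates an unknown parameter and acts as though the estimate were exact. Mandl [14] proved that this attains the optimal time-averaged cost for Markov chains under an identifiability condition. Without that condition the controller can settle on a wrong model which its own actions never expose [5]. Kumar, Becker and Lin [11], [12] overcame this by biasing the estimate towards parameters with low optimal cost, and Borkar [3] carried their method over to countable state spaces and compact parameter sets.

Borkar and Mundra [4] proposed a Bayesian version. At time $n$ it selects, among the parameters whose posterior density with respect to the prior is at least $1/n$, one with the least optimal cost. Their main result, Theorem 4.1 of [4], is that this scheme is almost surely optimal. The proof starts from a uniform law of large numbers for log-likelihoods, and goes on to study frequent limit points of the estimates and the joint empirical measures of state, action and estimate. It imports several substantial steps from [3], among them the positivity of the limit measures at each state, the closedness of the graph of optimal actions, and the comparison of optimal actions under two parameters by dynamic programming.

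The proof given here needs none of these steps. It uses no optimality or Poisson equation, and it never compares the estimated transition probabilities with the true ones. The idea is as follows. Divide the parameter set into small cells. For each cell, keep an account $H$ of the amount by which the cost exceeded its forecast, less a small allowance, while the estimate lay in that cell. For a parameter in the cell, the likelihood ratio multiplied by $e^{\lambda H}$ is essentially a nonnegative supermartingale, and so stays bounded. If $H$ is of order $n$, the whole cell therefore has exponentially small likelihood and cannot be selected. Hence the forecasts come true on average. By the cost bias, they are eventually no larger than the true optimum.

A word is needed about unbounded costs. No growth condition is stated in [4]. The argument there shows that every weak limit point of the empirical measures has the optimal cost, which gives convergence of the time averages when the cost is bounded. We prove the assertion about limit points for all continuous nonnegative costs. We prove convergence of the time averages under a growth condition that covers bounded costs and the queueing cost considered in [4]. Without any growth condition, convergence can fail under all the hypotheses of [4]. We deal only with chains. The extension to diffusions sketched in [4] is not treated, and the results there on the limiting posterior are not needed.

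We know of no other proof of this theorem. Related work concerns other schemes: almost optimal control from a discretized likelihood [6], optimism with a likelihood threshold for discounted rewards [18], and regret bounds for biased likelihood in finite models [15], for optimistic confidence sets [10] and for posterior sampling on countable spaces [1].

Several ingredients below are borrowed. The first half of Lemma 3.1, with its two-line proof, is Lemma 4.1 of [4]. The lower bound on the normalizing constant, and the pairing of a likelihood ratio with an exponentially powerful test, go back to Schwartz [17]. Accounts of realized against predicted reward over a finite cover are kept by the algorithm of Lattimore, Hutter and Sunehag [13], whereas ours occur only in the analysis. Our use of the last visit to a cell is akin to the counting argument of [16]. The recurrence estimates use devices of Hajek [8] and of Hairer and Mattingly [7].

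Section II sets out the scheme and the hypotheses, and bounds the return times to a fixed state. Section III contains the supermartingale argument, Section IV deduces optimality, and Section V gives the counterexample.

**II. The model and the control scheme.** The state space is $S=\{1,2,\ldots\}$, the action space $D$ is compact metric, and the parameter set $A\subset\mathbb R^m$ is compact. Under the parameter $\theta$, the action $u$ moves the chain from $i$ to $j$ with probability $p(i,j,u,\theta)$, which is continuous in $(u,\theta)$. The state and action at time $n\ge0$ are $X_n$ and $u_n$, and $\mathcal F_n=\sigma(X_0,\ldots,X_n)$. By conditioning, we take $X_0$ to be fixed.

We write $P_i^\theta$, $E_i^\theta$ when the parameter is $\theta$ and the initial state is $i$. The symbols $P$, $E$ and "a.s." refer to the true parameter $\theta_0$. Put

$$\langle f\rangle_n=\frac1n\sum_{t<n}f(X_t,u_t).$$

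Given a continuous cost $k:S\times D\to[0,\infty)$, the aim is to minimize $\limsup_n\langle k\rangle_n$ a.s. over all nonanticipative strategies. We use the following terms.

(1) A *stationary strategy* is a map $\xi:S\to D$, applied as $u_n=\xi(X_n)$. As in [4], the chain is assumed throughout to be irreducible for every $\xi$ and $\theta$.

(2) $T=\min\{n\ge1: X_n=1\}$. If the chain is positive recurrent under $\xi$ and $\theta$, and $f$ is bounded or nonnegative, $J_\xi^\theta(f)$ denotes the stationary mean of $f(X_n,u_n)$. It is the almost sure limit of $\langle f\rangle_n$ for that chain, and it satisfies the cycle formula

$$E_1^\theta\sum_{t<T}f(X_t,u_t)=J_\xi^\theta(f)\,E_1^\theta T. \tag{2.1}$$

(3) $\nu:A\times S\to D$ is a measurable map such that the stationary strategy $\nu(\theta,\cdot)$ is optimal when the parameter is known to be $\theta$. The optimal cost is $\beta(\theta)=J^\theta_{\nu(\theta,\cdot)}(k)$.

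(4) $D_i$ is the closure of $\{\nu(\theta,i):\theta\in A\}$. A strategy is *admissible* if each $u_n$ is a function of $X_0,\ldots,X_n$ with values in $D_{X_n}$.

Let $\mu_0$ be a prior on $A$ with $\theta_0\in\operatorname{supp}\mu_0$, and set

$$\Lambda_n(\theta)=\prod_{t<n}\frac{p(X_t,X_{t+1},u_t,\theta)}{p(X_t,X_{t+1},u_t,\theta_0)},\qquad \Gamma_n=\int\Lambda_n\,d\mu_0 . \tag{2.2}$$

The posterior has density $\Lambda_n/\Gamma_n$ with respect to $\mu_0$, and this ratio does not involve $\theta_0$. The estimate $\widetilde\theta_0$ is arbitrary. For $n\ge1$, $\widetilde\theta_n$ minimizes $\beta$ over

$$A_n=\{\theta\in A:\Lambda_n(\theta)/\Gamma_n\ge1/n\},$$

ties being broken by a fixed rule.

Let $y(n)$ be nondecreasing positive integers with $\sum_n y(n)^{-l}<\infty$ for some $l\ge1$. The estimate in use is renewed at the times

$$\tau_1=0,\qquad \tau_n=\min\{t>\tau_{n-1}:X_t=1\}\wedge(\tau_{n-1}+y(n)).$$

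The strategy of [4] is

$$u_t=\nu(\widehat\theta_t,X_t),\qquad\text{where }\widehat\theta_t=\widetilde\theta_{\tau_n}\text{ for }\tau_n\le t<\tau_{n+1}. \tag{2.3}$$

It is admissible. The map $\nu$ and the minimizers $\widetilde\theta_n$ are part of the definition of the scheme. Their existence belongs to the theory with known parameter [2], [3], and we use nothing about them beyond their defining properties.

ASSUMPTION A1. There are $\Delta_{ij}>0$ such that each $p(i,j,u,\theta)$ is either zero or greater than $\Delta_{ij}$. There is $L>0$ such that, whenever $p(i,j,u,\theta_0)>0$, the function $\theta\mapsto\ln p(i,j,u,\theta)$ is finite and $L$-Lipschitz on $A$.

ASSUMPTION A2. For each $i$ there is a finite set $R_i$ with $p(i,j,\cdot,\cdot)\equiv0$ for $j\notin R_i$. There are a function $\omega:S\to[0,\infty)$ with $\omega(i)\to\infty$, constants $a,\varepsilon>0$, and a random variable $Z\ge0$ with a finite exponential moment, such that for all $\theta,\theta'\in A$, $i\in S$ and $u=\nu(\theta',i)$:

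(i) $\sum_jp(i,j,u,\theta)(\omega(j)-\omega(i))\le-\varepsilon$ if $\omega(i)>a$;

(ii) when $j$ has law $p(i,\cdot,u,\theta)$, the variable $|\omega(j)-\omega(i)|$ is stochastically dominated by $Z$.

A1 is contained in the assumption of the same name in [4]. A2 is the part common to the two alternatives (A2a) and (A2b) of [4], written as conditions on one step from an arbitrary state, as in [8]. Both alternatives are thus treated at once.

We assume A1 and A2 from now on. By A1, a.s.

$$|\ln\Lambda_n(\theta)-\ln\Lambda_n(\theta')|\le Ln|\theta-\theta'|,\qquad\theta,\theta'\in A, \tag{2.4}$$

and the same holds for the product of any $n$ consecutive factors in (2.2). We shall twice use the inequality

$$e^x\le1+x+x^2e^{|x|}. \tag{2.5}$$

LEMMA 2.1. *For small $s>0$, the function $V=e^{s\omega}$ satisfies, with some $0<\rho<1$ and $0<b<\infty$,*

$$\sum_jp(i,j,u,\theta)V(j)\le\rho V(i)+b,\qquad i\in S,\ u\in D_i,\ \theta\in A. \tag{2.6}$$

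Proof. The left side is a finite sum, continuous in $u$, so we may take $u=\nu(\theta',i)$. If $\omega(i)\le a$, it is at most $b=e^{sa}Ee^{sZ}$. Otherwise (2.5) bounds it by $V(i)(1-s\varepsilon+s^2E[Z^2e^{sZ}])$, which is at most $(1-s\varepsilon/2)V(i)$ for small $s$. ∎

In what follows, $V$ may be any function satisfying (2.6) with $V\ge1$ and $V(i)\to\infty$. With $b'=b/(1-\rho)$, every admissible strategy has

$$E_i^\theta V(X_n)\le\rho^nV(i)+b'. \tag{2.7}$$

LEMMA 2.2. *There are $c>0$ and $K<\infty$ such that $E_i^\theta e^{cT}\le KV(i)$ for all $i$, all $\theta$ and all admissible strategies.*

Proof. Call $i$ *good* if there are $N$ and $q>0$ such that $P_i^\theta(T\le N)\ge q$ for all $\theta$ and all admissible strategies. Suppose that every action at $i$ leads with positive $\theta_0$-probability to state 1 or to a good state. By A1, such a transition has probability at least $\min_{j\in R_i}\Delta_{ij}$ under every $\theta$. Since $R_i$ is finite, $i$ is then good.

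Consequently, at each bad state some action leads under $\theta_0$ only to bad states other than 1. A stationary strategy using these actions would never reach 1 from a bad state. By irreducibility, all states are good.

Choose $N\ge1$ and $q>0$ that serve for every state of the finite set $F=\{(1-\rho)V\le2b'\}$, and put $W=V+b'/q$. By (2.7),

$$E_i^\theta[W(X_N);T>N]\le\rho V(i)+b'+\frac{b'}qP_i^\theta(T>N)\le\frac{1+\rho}2V(i)+\frac{b'}q .$$

The last step uses $P_i^\theta(T>N)\le1-q$ on $F$, and $b'\le(1-\rho)V(i)/2$ off $F$. As $V\ge1$, the right side is at most $\kappa W(i)$ for a constant $\kappa<1$. The continuation of an admissible strategy after a given history is admissible, so iteration gives $P_i^\theta(T>nN)\le\kappa^nW(i)$. The lemma follows. ∎

Under (2.3), let $\sigma_1<\sigma_2<\cdots$ be the positive times at which $X_t=1$. The $r$th *excursion* is the interval $\sigma_r\le t<\sigma_{r+1}$. For $r\ge1$ put

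$$T_r=\sigma_{r+1}-\sigma_r,\qquad\theta_r=\widetilde\theta_{\sigma_r}.$$

COROLLARY 2.1. *If $T_r\le y(r)$, then $\widehat\theta_t=\theta_r$ throughout the $r$th excursion. Almost surely, all $\sigma_r$ are finite, $T_r=O(\ln r)$, and $T_r\le y(r)$ for all large $r$.*

Proof. The first claim holds because $\sigma_r=\tau_n$ for some $n\ge r$ and $y$ is nondecreasing. Lemma 2.2 gives the finiteness of $\sigma_r$ and the bound $P(T_r>x)\le KV(1)e^{-cx}$. This is summable in $r$ both for $x=(2/c)\ln r$ and for $x=y(r)$. Apply the Borel–Cantelli lemma. ∎

**III. Asymptotic behaviour of the estimates.** The definition of $\widetilde\theta_n$ enters the proof only through the following lemma.

LEMMA 3.1. *Almost surely, $\beta(\widetilde\theta_n)\le\beta(\theta_0)$ for all large $n$, and*

$$\liminf_{n\to\infty}\frac1n\ln\Lambda_n(\widetilde\theta_n)\ge0. \tag{3.1}$$

Proof. Each $\Lambda_n(\theta)$ is a nonnegative supermartingale, hence so is $\Gamma_n$, which is therefore a.s. bounded. Since $\Lambda_n(\theta_0)=1$, we have $\theta_0\in A_n$ for large $n$, and the first claim follows.

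For every $\eta>0$, (2.4) gives

$$\Lambda_n(\widetilde\theta_n)\ge\Gamma_n/n\ge n^{-1}e^{-L\eta n}\,\mu_0\{\theta:|\theta-\theta_0|<\eta\}.$$

The last factor is positive because $\theta_0\in\operatorname{supp}\mu_0$. This proves (3.1). ∎

For bounded measurable $f$ on $S\times D$, let

$$\bar f(\theta)=J^\theta_{\nu(\theta,\cdot)}(f).$$

This is the long-run average of $f$ forecast by a controller who believes $\theta$. The next theorem says that these forecasts are right on average. Like the results of Section II, it uses neither the optimality of $\nu$ nor the way the estimates are chosen.

THEOREM 3.1. *Assume A1 and A2. Let the chain be governed by (2.3), with any $\mathcal F_n$-measurable estimates $\widetilde\theta_n\in A$ that satisfy (3.1) a.s. Then, for every bounded measurable $f$,*

$$\langle f\rangle_n-\frac1n\sum_{t<n}\bar f(\widehat\theta_t)\to0\qquad\text{a.s.}$$

Proof. We may assume $0\le f\le1$. Since $f$ can be replaced by $1-f$, it suffices to show that the upper limit is at most zero. Fix $0<\delta<1$.

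*Step 1: one excursion.* Run the chain from state 1 with parameter $\theta$ and strategy $\nu(\theta,\cdot)$, and let

$$G=\sum_{t<T}\big(f(X_t,u_t)-\bar f(\theta)-\delta\big).$$

Then $|G|\le2T$, and $E_1^\theta G\le-\delta$ by (2.1). By (2.5) and Lemma 2.2, we can fix $\lambda>0$ so small that for all $\theta\in A$,

$$E_1^\theta e^{\lambda G}\le1-\lambda\delta+4\lambda^2E_1^\theta[T^2e^{2\lambda T}]\le1. \tag{3.2}$$

*Step 2: the supermartingale.* Partition $A$ into finitely many Borel cells of diameter at most $\lambda\delta/L$, and fix a cell $B$. For the adaptively controlled chain, define

$$G_r=\sum_{\sigma_r\le t<\sigma_{r+1}}\big(f(X_t,u_t)-\bar f(\theta_r)-\delta\big),\qquad H_r=\sum_{1\le s<r,\ \theta_s\in B}(G_s-\delta T_s),$$

and

$$Y_r(\theta)=\Lambda_{\sigma_r}(\theta)\,e^{\lambda H_r}.$$

We claim that for each $\theta\in B$,

$$E\left[\frac{Y_{r+1}(\theta)}{Y_r(\theta)}\,I\{T_r\le y(r)\}\,\middle|\,\mathcal F_{\sigma_r}\right]\le1. \tag{3.3}$$

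Let $\ell_r=\Lambda_{\sigma_{r+1}}/\Lambda_{\sigma_r}$ be the likelihood ratio of the $r$th excursion. Given $\mathcal F_{\sigma_r}$, the parameter $\theta_r$ is fixed, and by Corollary 2.1 every excursion of length at most $y(r)$ is run under $\nu(\theta_r,\cdot)$. If such an excursion has positive probability, multiplying that probability by $\ell_r(\theta')$ gives its probability under the parameter $\theta'$ and the same strategy.

If $\theta_r\notin B$, the ratio in (3.3) is $\ell_r(\theta)$. The left side is then a sum of $\theta$-probabilities of distinct excursions, and is at most 1. If $\theta_r\in B$, then $\ell_r(\theta)\le\ell_r(\theta_r)e^{\lambda\delta T_r}$ by (2.4) and the size of $B$. The ratio is therefore at most $\ell_r(\theta_r)e^{\lambda G_r}$, and the left side is at most $E_1^{\theta_r}e^{\lambda G}\le1$ by (3.2). This proves (3.3).

For each fixed $r_0$, the successive products of the variables inside (3.3), starting at $r=r_0$, form a nonnegative supermartingale and are a.s. bounded. By Corollary 2.1, on almost every path there is an $r_0$ from which all the indicators equal 1. The products are then $Y_r(\theta)/Y_{r_0}(\theta)$. Hence

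$$\sup_rY_r(\theta)<\infty\quad\text{a.s., for each }\theta\in B. \tag{3.4}$$

*Step 3: inserting the estimate.* Apply (3.4) to the points of a finite $\eta$-net in $B$. By (2.4), a.s.

$$\sup_{\theta\in B}\ln Y_r(\theta)\le L\eta\sigma_r+O(1).$$

Letting $\eta\to0$ along a sequence, we see that the left side is at most $o(\sigma_r)$. For those $r$ with $\theta_r\in B$ we may put $\theta=\theta_r$, and (3.1) gives

$$\lambda H_r=\ln Y_r(\theta_r)-\ln\Lambda_{\sigma_r}(\theta_r)\le o(\sigma_r).$$

For the same $r$ we have $H_{r+1}\le H_r+T_r\le o(\sigma_r)$, since $T_r=O(\ln r)$ and $\sigma_r\ge r$. For all other $r$ we have $H_{r+1}=H_r$. Going back to the last visit to $B$, if there is one, we conclude that $\limsup_rH_r/\sigma_r\le0$ along the whole sequence.

Summing over the finitely many cells gives

$$\sum_{1\le s<r}\ \sum_{\sigma_s\le t<\sigma_{s+1}}\big(f(X_t,u_t)-\bar f(\theta_s)\big)\le2\delta\sigma_r+o(\sigma_r)\qquad\text{a.s.}$$

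By Corollary 2.1, $\widehat\theta_t=\theta_s$ throughout all but finitely many of these excursions, and the excursion in progress at time $n$ has length $o(n)$. The upper limit in the theorem is therefore at most $2\delta$. Let $\delta\to0$ along a sequence. ∎

Remark 1. Optimality for bounded $k$ is now proved. Indeed $\bar k=\beta$, so Theorem 3.1 and Lemma 3.1 give $\limsup_n\langle k\rangle_n\le\beta(\theta_0)$ a.s., and $\beta(\theta_0)$ is by definition the least achievable cost. The next section adds the existence of the limit and the case of unbounded $k$.

**IV. Almost sure optimality of the scheme.** Write $k_M=k\wedge M$. Two lemmas control the effect of this truncation.

LEMMA 4.1. *If $\beta'<\beta(\theta_0)$, then for all large $M$ we have $J_\xi^{\theta_0}(k_M)>\beta'$ for every $\xi\in\prod_iD_i$.*

Proof. Take $f=k_M$ in (2.1). The contributions of $\{T\le n\}$ to the two expectations are finite sums of continuous functions of $\xi$. By Lemma 2.2, the remainders tend to zero uniformly in $\xi$. Thus $J_\xi^{\theta_0}(k_M)$ is continuous on the compact space $\prod_iD_i$.

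As $M\to\infty$, it increases to $J_\xi^{\theta_0}(k)\ge\beta(\theta_0)$. The increasing open sets $\{\xi:J_\xi^{\theta_0}(k_M)>\beta'\}$ therefore cover the space, and one of them is the whole space. ∎

We shall use Chow's strong law ([9], Theorem 2.18): martingale differences $d_t$ that are bounded in $L^p$ for some $1<p\le2$ satisfy $\sum_{t<n}d_t=o(n)$ a.s.

LEMMA 4.2. *If $1/2<\gamma<1$, then $\limsup_n\langle V^\gamma\rangle_n<\infty$ a.s. under (2.3).*

Proof. Put $U_t=V(X_t)^\gamma$. By (2.6) and Jensen's inequality, $E[U_{t+1}\mid\mathcal F_t]\le\rho^\gamma U_t+b^\gamma$. By (2.7), the differences $d_t=U_{t+1}-E[U_{t+1}\mid\mathcal F_t]$ are bounded in $L^{1/\gamma}$. Summing the inequalities $U_{t+1}\le\rho^\gamma U_t+b^\gamma+d_t$ gives

$$(1-\rho^\gamma)\sum_{t<n}U_t\le U_0+nb^\gamma+o(n)\qquad\text{a.s.}\quad∎$$

THEOREM 4.1. *In the setting of Section II, assume A1 and A2 and let the chain be governed by the cost-biased Bayesian strategy (2.3).*

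(a) *For every continuous $k\ge0$, almost surely*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\langle k_M\rangle_n=\lim_{M\to\infty}\limsup_{n\to\infty}\langle k_M\rangle_n=\beta(\theta_0). \tag{4.1}$$

*Moreover, almost surely the empirical measures of $(X_t,u_t)$ are tight and each of their limit points $\mu$ has $\int k\,d\mu=\beta(\theta_0)$.*

(b) *Suppose that $k$ is bounded, or more generally that*

$$k(i,u)\le CV(i)^\gamma\quad\text{for all }i,u,\text{ with some }C<\infty\text{ and }0<\gamma<1. \tag{4.2}$$

*Then $\langle k\rangle_n\to\beta(\theta_0)$ a.s. In particular, the strategy is a.s. optimal.*

Proof. (a) Since $\overline{k_M}\le\beta$, Theorem 3.1 and Lemma 3.1 give $\limsup_n\langle k_M\rangle_n\le\beta(\theta_0)$ a.s. for each integer $M$.

For the lower bound, keep $\nu$ and the estimates, as functions of the trajectory, unchanged. Apply Theorem 3.1 to the constant family in which every parameter has the transition probabilities $p(i,j,u,\theta_0)$. The controlled process is the same, A1 and A2 hold, and (3.1) holds because all likelihood ratios of this family equal 1. Thus a.s.

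$$\langle k_M\rangle_n=\frac1n\sum_{t<n}J^{\theta_0}_{\nu(\widehat\theta_t,\cdot)}(k_M)+o(1).$$

Lemma 4.1 now yields (4.1).

Tightness follows from Lemma 4.2, since $V(i)\to\infty$ and $D$ is compact. For a limit point $\mu$, the integral $\int k_M\,d\mu$ lies between the lower and upper limits of $\langle k_M\rangle_n$. By (4.1) and monotone convergence, $\int k\,d\mu=\beta(\theta_0)$.

(b) Choose $\gamma'$ with $\max(\gamma,1/2)<\gamma'<1$. Where $k>M$ we have $V^\gamma>M/C$, so

$$0\le k-k_M\le C(M/C)^{1-\gamma'/\gamma}\,V^{\gamma'}.$$

The coefficient tends to zero as $M\to\infty$. Lemma 4.2 and (4.1) complete the proof. ∎

Remark 2. By Lemma 2.1, (4.2) holds whenever $k$ is bounded by a polynomial in $\omega$. This includes the case $k=\omega$ of the queueing example in [4].

**V. Failure for rapidly growing costs.** We show that (4.2) cannot simply be dropped from Theorem 4.1(b). Nothing above depends on this section.

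THEOREM 5.1. *There is a model satisfying all the hypotheses of [4], with $\beta$ finite and continuous, and there are choices of $\nu$ and $\mu_0$, for which the strategy (2.3) has $\limsup_n\langle k\rangle_n=\infty$ a.s.*

Proof. *The model.* A state is a pair $(i,z)$ consisting of a level $i\ge1$ and a sign $z=\pm1$. The pair $(1,+1)$ plays the role of state 1. Let $D=\{1/5,1/3\}$, $A=[0,1/2]$ and $\theta_0=0$.

Under the action $u$, the level moves to $i+1$ with probability $u$, and to $\max(i-1,1)$ otherwise. Call this kernel $P_u$. Independently, the new sign is $\pm1$ with probability $(1\pm\theta)/2$. Put

$$g(i)=2^i/\sqrt i,\qquad k((i,z),u)=C_0-z+g(i)-P_ug(i).$$

As $i\to\infty$ we have $g-P_{1/3}g\sim g/(6i)$ and $g-P_{1/5}g\sim g/5$. So $k$ tends to infinity with the level, and we can fix $C_0$ such that $k\ge0$. The chain is irreducible, A1 holds, and the level changes by at most one at each step. The function $\omega(i,z)=i$ has drift at most $-1/3$ above level 1 under both actions.

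Under a stationary strategy the level is, from time 1 on, a birth and death chain with upward probabilities $\bar u_i\in[1/5,1/3]$. Its invariant law satisfies $\pi(i)\le2^{1-i}$. By detailed balance,

$$\sum_{i\le N}\pi(i)\big(g(i)-P_{\bar u_i}g(i)\big)=\pi(N)\bar u_N\big(g(N)-g(N+1)\big)\to0.$$

Thus every stationary strategy has cost $C_0-\theta$. For an irreducible model whose cost tends to infinity with the state, and in which some stationary strategy has finite cost, an optimal stationary strategy exists [2]. Here, therefore, all stationary strategies are optimal and $\beta(\theta)=C_0-\theta$. Both (A2a) and (A2b) of [4] hold.

For $\theta>0$, let $\nu(\theta,\cdot)$ use the action $1/5$ at the level

$$j(\theta)=\lceil\log_2(\theta^{-2}\ln^2\theta)\rceil$$

and the action $1/3$ elsewhere. Let $\nu(0,\cdot)\equiv1/3$. Take any prior with $\mu_0\{0\}>0$.

*The estimates.* Since $\beta$ is strictly decreasing, $\widetilde\theta_n=\max A_n$. The sequence $\Gamma_n$ is a.s. bounded, and $\Gamma_n\ge\mu_0\{0\}$. If $\Sigma_n$ is the sum of the signs at times $1,\ldots,n$, then

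$$\ln\Lambda_n(\theta)=\frac n2\ln(1-\theta^2)+\frac{\Sigma_n}2\ln\frac{1+\theta}{1-\theta}.$$

Put $h_n=\sqrt{(\ln n)/n}$. The law of the iterated logarithm gives $\Sigma_n=o(nh_n)$ a.s. Hence $\ln\Lambda_n(h_n)=-(\tfrac12+o(1))\ln n$, whereas uniformly for $\theta\ge2h_n$,

$$\ln\Lambda_n(\theta)\le-n\theta^2/2+2|\Sigma_n|\theta\le-(2-o(1))\ln n.$$

It follows that $h_n\le\widetilde\theta_n\le2h_n$ for large $n$.

Lemma 2.2 gives $Ee^{c(\sigma_{r+1}-\sigma_1)}\le(KV(1))^r$, so $r\le\sigma_r=O(r)$ a.s. by the Borel–Cantelli lemma. With $j_r=j(\theta_r)$, we conclude that a.s. $2^{j_r}$ is of exact order $r\ln r$.

*The cost.* By the gambler's ruin formula, an excursion that uses the action $1/3$ below a level $j\ge2$ reaches that level with probability at least $\frac13(2^{j-1}-1)^{-1}\ge2^{-j-1}$. Consider the event that the $r$th excursion reaches level $j_r$ and has length at most $y(r)$. For large $r$, its conditional probability given $\mathcal F_{\sigma_r}$ is at least

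$$2^{-j_r-1}-KV(1)e^{-cy(r)}.$$

These numbers have infinite sum a.s. By Lévy's conditional Borel–Cantelli lemma, infinitely many of the events occur. Each time, a single step taken at time $O(r)$ costs $(1+o(1))g(j_r)/5$, which is of order $r\sqrt{\ln r}$. Since $k\ge0$, it follows that $\limsup_n\langle k\rangle_n=\infty$. ∎

Remark 3. In this model $V(i,z)=x^i$ satisfies (2.6) for every $1<x<2$. Theorem 4.1(b) therefore covers every cost that is $O(x^i)$ for some $x<2$, while the cost above is $o(2^i)$. So the exponential rate allowed by (4.2) cannot be improved here.
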